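# BEYOND THE SQUARE ROOT: TASK-LEVEL COMPLEXITY OF ANY ORDER IN PAC-BAYES BOUNDS FOR META-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PAC-Bayes bounds for meta-learning contain a task-level complexity that persists however many training tasks are observed. With $m$ examples per task and an average posterior-to-prior divergence $K$, this term has order $\sqrt{K/m}$. It improves to $K/m$ only when the training error is nearly zero. We remove this barrier for the Gibbs base learner, which minimizes the existing bounds, at every fixed temperature and every level of training error. We replace the training error by a cross-validation statistic that overwrites each held-out example with a copy of another example. The task-level complexity then falls to $O((K+1)/m)$. With $K$ measured by a Rényi divergence, it falls to $O(((K+1)/m)^{(k+1)/2})$ for any prescribed $k$. The leading environment-level term keeps its constant, and the loss need only be bounded. For an arbitrary base learner at distance $d\le1$ from the Gibbs learner, an additional term of order $d\sqrt{K/m}$ suffices. We prove that no data-based bound can improve this last term.

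## 1 INTRODUCTION

A meta-learner observes $n$ tasks drawn from a common environment and uses them to prepare for a new task (Baxter, 2000). In the PAC-Bayes formulation of Pentina & Lampert (2014), it returns a *hyperposterior* over priors. The expected loss of the base learner on a new task, started from such a prior, is the *transfer risk*. Bounds on this risk add an environment-level and a task-level complexity to an empirical term.

Our starting point is Theorem 2 of *Improved Generalization Risk Bounds for Meta-Learning with PAC-Bayes-kl Analysis*, cited below as [A]. Its task-level terms have $nm$ in the denominator, but their numerators contain a sum of $n$ divergences. As $n$ grows, they therefore approach a quantity of order $\sqrt{K/m}$, unless the training error is small. The same is true of the later bounds in Table 1.

No bound centered at the training error can avoid this. With two hypotheses whose losses are complementary fair coins, the Gibbs learner already overfits by order $m^{-1/2}$. Ordinary leave-one-out validation does not settle the matter either. It is unbiased for a learner trained on $m-1$ examples, whereas the transfer risk concerns $m$ examples.

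We keep the transfer risk, the sample sizes and the assumptions of [A], and change the empirical term. Our contributions are as follows.

**(1)** For the Gibbs learner, we obtain a task-level complexity $O((K+1)/m)$ with the same $K$ as in [A], whatever the training error.

**(2)** We extend this to every power $(k+1)/2$, using the Rényi divergence of order two. Optimizing $k$ gives a term that decays faster than any power of $K/m$.

**(3)** We give a bound for arbitrary base learners in which the square-root term is multiplied by the distance to the Gibbs learner. A special case recovers the classic bound of [A] up to absolute constants.

**(4)** We prove a matching lower bound for this discounted term, valid for every $n$ and every method of computing a bound.

## 2 RELATED WORK

**PAC-Bayes Meta-Learning Theory.** Pentina & Lampert (2014) and Amit & Meir (2018) bound the two levels of generalization separately. Rothfuss et al. (2021) use Gibbs base learners to minimize such bounds. Bounds of kl and Catoni type appear in [A] and Guan & Lu (2022). Zakerinia et al. (2024) allow general learned algorithms, and Zakerinia & Lampert (2025) nest two kl inversions and allow unequal sample sizes. These are the closest results to ours. All are centered at the training error, as are the information-theoretic bounds of Hellström & Durisi (2022). Ding et al. (2021) gain from training tasks that are larger than the target task. Riou et al. (2023) bound the excess risk of Gibbs learners, with a fast within-task rate under a Bernstein condition. We use neither assumption.

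**Bias Correction.** Corrected cross-validation goes back to Burman (1989), and Watanabe (2010) analyzes Bayesian cross-validation asymptotically in parametric models. Our alternating binomial weights come from the iterated bootstrap (Hall & Martin, 1988). Koltchinskii & Zhilova (2021) use such weights to obtain biases that are high powers of dimension over sample size, for smooth functionals in normal models. Here an observable divergence takes the place of dimension, and the hypothesis space is arbitrary.

**Tools.** The proofs use rejection sampling with shared randomness (Kleinberg & Tardos, 2002; Holenstein, 2007) and information-based control of data reuse (Russo & Zou, 2016; Xu & Raginsky, 2017). They also use moment bounds for decoupled U-statistics (de la Peña & Giné, 1999). The lower bound uses the secret sharing scheme of Shamir (1979).

## 3 PRELIMINARY

### 3.1 Notations for PAC-Bayes Single-Task Learning

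Let $l:\mathcal H\times\mathcal Z\to[0,1]$ be the loss, and write $\nu(f)=\int f\,d\nu$. All maps are assumed measurable. For a posterior $Q$, its risk under $D$ is $er(Q,D)$, and its average loss on a sample $S$ is $\widehat{er}(Q,S)$.

Fix $\lambda>0$. For a prior $P$ and a sample $S$ of any length, with repetitions counted, the *Gibbs posterior* is
$$G(S,P)(dh)\propto\exp\Big(-\lambda\sum_{z\in S}l(h,z)\Big)P(dh).$$
When $|S|=m$, it minimizes $\widehat{er}(Q,S)+\mathrm{KL}(Q\|P)/(\lambda m)$ over $Q$. We abbreviate it to $G$ and set
$$K(S,P)=\mathrm{KL}(G\|P)\in[0,\lambda m],\qquad R(S,P)=\ln\int(dG/dP)^2\,dP.$$
The Rényi divergence $R$ is at most $\ln|\mathcal H|$ for a uniform prior. It is always at most the KL divergence from $P$ of the Gibbs posterior with parameter $2\lambda$ (Appendix A).

For probability measures with densities $q,q'$, let
$$d^2(Q,Q')=\frac12\int\frac{(q-q')^2}{q+q'}.$$
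We use the standard inequalities
$$d^2\le \mathrm{TV}\le d\le1,\qquad d^2\le\int(\sqrt q-\sqrt{q'})^2\le\mathrm{KL}.\tag{1}$$

### 3.2 Notations for PAC-Bayes Meta-Learning

The tasks $D_1,\dots,D_n$ are i.i.d. from an environment $\tau$, and $S_i\sim D_i^m$ independently. A hyperprior $\mathcal P$ and a base learner $Q(S,P)$ are fixed in advance. For a function $V(D,S,P)$ and a hyperposterior $\mathcal Q$, write
$$\overline V=\mathbf E_{P\sim\mathcal Q}\mathbf E_{D\sim\tau}\mathbf E_{S\sim D^m}V,\qquad 
\widehat V=\mathbf E_{P\sim\mathcal Q}\frac1n\sum_{i=1}^nV(D_i,S_i,P).$$
The transfer risk $er(\mathcal Q)$ is the first average applied to $er(Q(S,P),D)$. The training error $\widehat{er}(\mathcal Q)$ is the second applied to $\widehat{er}(Q(S,P),S)$. For the Gibbs learner we write $er_G(\mathcal Q)$ and $\widehat{er}_G(\mathcal Q)$. Finally, put
$$K_Q(S,P)=\mathrm{KL}(Q(S,P)\|P),\qquad u=\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln(10\sqrt n/\delta)}{n}.$$

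In this notation, the classic bound of [A] is
$$er(\mathcal Q)\le\widehat{er}(\mathcal Q)+\sqrt{\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\frac{2\sqrt n}\delta}{2n}}+\sqrt{\frac{\widehat K_Q}{2m}+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\frac{2\sqrt{nm}}\delta}{2nm}}.\tag{2}$$
The $\lambda$ bound of [A] is minimized over base learners by $G$. Its other two bounds are infima over $\lambda$ of expressions that $G$ minimizes. Thus none of the three increases when the base learner is replaced by a suitable Gibbs learner.

**Table 1:** The part of the task-level complexity that persists as $n\to\infty$. Our constants depend only on $\lambda$ and $k$. The quantities $Y_k$ and $\widehat d$ are defined in Section 4.

| Bound | Learner | Empirical term | Task-level complexity |
|---|---|---|---|
| [A], classic; Zakerinia et al. (2024) | any | $\widehat{er}$ | $\sqrt{\widehat K_Q/m}$ |
| [A], quadratic; Guan & Lu (2022); Zakerinia & Lampert (2025) | any | $\widehat{er}$ | $\sqrt{\widehat{er}\,\widehat K_Q/m}+\widehat K_Q/m$ |
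| Theorem 2(i) | Gibbs | $\widehat Y_1$ | $(\widehat K+1)/m$ |
| Theorem 2(ii) | Gibbs | $\widehat Y_k$ | average of $((R+1)/m)^{(k+1)/2}$ |
| Theorems 2(i) and 3 | any | $\widehat{er}+\widehat Y_1-\widehat{er}_G$ | $\widehat d\sqrt{(\widehat K_Q+\widehat K+1)/m}+(\widehat K+1)/m$ |

## 4 THEORETICAL RESULTS

Section 4.1 defines the new empirical term and bounds its bias on one task. Section 4.2 derives the meta-learning bounds. Section 4.3 treats arbitrary base learners, and Section 4.4 gives the lower bound. The Appendix contains the proofs.

### 4.1 Cross-Validation with Duplicated Examples

Let $2r\le m$, and choose distinct indices $a_1,\dots,a_r,b_1,\dots,b_r$. Overwrite $z_{a_j}$ by a copy of $z_{b_j}$ for each $j$. Form the Gibbs posterior of the resulting sample, which still has length $m$, and evaluate its loss on the removed example $z_{a_1}$. Let $\mathrm{CV}_r(S,P)$ be the average of this loss over all index choices, and define
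$$Y_k(S,P)=\sum_{r=1}^k(-1)^{r-1}\binom kr\mathrm{CV}_r(S,P).$$
For example, $Y_1=\mathrm{CV}_1\in[0,1]$ and $Y_2=2\mathrm{CV}_1-\mathrm{CV}_2$.

These statistics require only expectations under the original posterior. Each loss above equals $G(l(\cdot,z_{a_1})\,\omega)/G(\omega)$, where
$$\omega(h)=\exp\Big(\lambda\sum_{j\le r}\big[l(h,z_{a_j})-l(h,z_{b_j})\big]\Big).$$

For fixed $D$ and $P$, denote the bias by
$$B_k=\mathbf E_{S\sim D^m}\big[er(G(S,P),D)-Y_k(S,P)\big].$$
Duplication gives it a product form.

**Lemma 1** *Let $2k\le m$, and let $S'$ consist of the first $N=m-k$ examples. Let $\widehat D_1,\dots,\widehat D_k$ be the empirical measures of disjoint blocks of $S'$, each of size $M=\lfloor N/k\rfloor$. For $x\in\mathcal Z^k$, let $S'+x$ denote concatenation, and put*
$$\mu=\bigotimes_{j=1}^k(D-\widehat D_j),\qquad \Phi(x)=er(G(S'+x,P),D).$$
*Then $B_k=\mathbf E\,\mu(\Phi)$ and $|\mu(\Phi)|\le2^{k-1}$.*

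If $\Phi$ were independent of $S'$, each factor of $\mu$ would contribute order $m^{-1/2}$. In fact $\Phi$ depends on all of $S'$. The key observation is that about $e^{\lambda k}$ draws from $G(S',P)$ suffice to simulate $G(S'+x,P)$ for all $x$ at once. These draws carry only about $e^{\lambda k}K$ nats of information about $S'$. Each factor of $\mu$ therefore contributes about $\sqrt{K/m}$. The sampled hypotheses also have nearly equal risks, which supplies one more such factor.

To state the result, define
$$C_\lambda=(e^{2\lambda}-1)\Big(\sqrt2+\frac1\lambda\Big),$$
$$\rho_k(S,P)=\min\left\{2^{k-1},\ \left(\frac{400\,k\,e^{\lambda k}\,[R(S,P)+(2\lambda+3)k]}{m}\right)^{\frac{k+1}2}\right\}.$$
For $\lambda\le1$ we have $C_\lambda<16$.

**Theorem 1** *Let $m\ge4k$, with $k\ge1$. For every $D$ and $P$:*

*(i) $|B_1|\le C_\lambda(\mathbf E_SK+2)/(m-1)$.*

*(ii) $|B_k|\le2\,\mathbf E_S\,\rho_k$.*

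*(iii) $\mathbf E_S(Y_k-Y_1)^2\le C\sqrt{(\mathbf E_SK+1)/m}$, where $C$ depends only on $k$ and $\lambda$.*

Part (iii) lets us use the higher-order statistic without enlarging the leading environment-level term.

### 4.2 Improved PAC-Bayes Bounds for Meta-Learning

**Theorem 2** *Fix $\lambda>0$, an integer $1\le k\le m/4$, a hyperprior $\mathcal P$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following hold for all hyperposteriors $\mathcal Q$.*

*(i) Linear bound. There is $y\in[0,1]$ such that*
$$\mathrm{kl}(\widehat Y_1\|y)\le u,\qquad |er_G(\mathcal Q)-y|\le2C_\lambda\Big(\frac{\widehat K+1}{m-1}+2\lambda u\Big).$$
*In particular,*
$$|er_G(\mathcal Q)-\widehat Y_1|\le\sqrt{\frac u2}+4\lambda C_\lambda u+2C_\lambda\frac{\widehat K+1}{m-1}.$$

*(ii) Higher-order bound. Let $\widehat\sigma_k^2$ be the empirical average of $(Y_k-Y_1)^2$. Then*
$$|er_G(\mathcal Q)-\widehat Y_k|\le\sqrt{\frac u2}+3\widehat\sigma_k\sqrt u+3\cdot2^ku+4\widehat\rho_k.$$
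*Moreover, $\widehat\sigma_k\le C'\big(u+(\widehat K+1)/m\big)^{1/4}$, where $C'$ depends only on $k$ and $\lambda$.*

Here kl is the binary relative entropy. Both explicit bounds are two-sided and can be computed from the training samples. We compare them with earlier bounds in three respects.

**(1) Task level.** For $\widehat K\ge1$, part (i) squares the order of the persistent term in (2), using the same divergences. Unlike the quadratic bound of [A], it does not need a small training error.

For part (ii), suppose that $R(S_i,P)\le\kappa$ for all $i$ and $\mathcal Q$-almost all $P$, with $\kappa\ge1$. Then
$$\widehat\rho_k=O\big((\kappa/m)^{(k+1)/2}\big).$$
For fixed $\lambda$ and sufficiently large $m/\kappa$, take $k=\lfloor\ln(m/\kappa)/(4\lambda)\rfloor$. The base of the power in $\rho_k$ is then at most $\sqrt{\kappa/m}$, so
$$\widehat\rho_k\le\exp\Big(-\frac{\ln^2(m/\kappa)}{16\lambda}\Big).$$

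**(2) Environment level.** For fixed $k$ and $\lambda$, the remaining terms equal $(1+o(1))\sqrt{u/2}$ as $u+(\widehat K+1)/m\to0$. This is the environment-level term of (2), apart from an additional $\ln5$ in the numerator.

**(3) Number of useful tasks.** If $u\le1$ and $n\le(m/\kappa)^{k+1}$, the whole bound in (ii) is $O(\sqrt u)$. The bound (2) stops improving in order once its environment-level term falls below $\sqrt{\widehat K/m}$. The dependence $n^{-1/2}$ is unavoidable, since estimating a Bernoulli mean from $n$ observations is a special case.

The parameters $\lambda$ and $k$ may be selected from a finite grid by a union bound.

### 4.3 Extension to Arbitrary Base Learners

Let $\widehat d^{\,2}$ be the empirical average of $d^2(Q(S,P),G(S,P))$.

**Theorem 3** *Fix any base learner. With probability at least $1-\delta$, the conclusions of Theorem 2 hold, and for all $\mathcal Q$,*
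$$\Big|\big[er(\mathcal Q)-er_G(\mathcal Q)\big]-\big[\widehat{er}(\mathcal Q)-\widehat{er}_G(\mathcal Q)\big]\Big|\le\widehat d\left(3\sqrt u+\sqrt{\frac{2(\widehat K_Q+\widehat K+1+2u)}m}\right)+2u.$$

Adding either part of Theorem 2 bounds $er(\mathcal Q)$ around the observable center $\widehat{er}(\mathcal Q)+\widehat Y_k-\widehat{er}_G(\mathcal Q)$. This covers all base learners allowed in [A].

The proof also applies at $\lambda=0$. There $G=P$, the statistic $Y_1=\widehat{er}(P,S)$ is unbiased, and $\widehat d^{\,2}\le\min\{1,\widehat K_Q\}$ by (1). We obtain
$$er(\mathcal Q)\le\widehat{er}(\mathcal Q)+4\sqrt u+2u+2\sqrt{(\widehat K_Q+u)/m},$$
which is (2) up to absolute constants.

### 4.4 A Matching Lower Bound

**Theorem 4** *Let $\lambda\ge0$, $t\in(0,1]$, and let $1\le J\le m$ be an integer. There are finite spaces $\mathcal H,\mathcal Z$, a $\{0,1\}$-valued loss, a prior $P$ and a base learner such that, on every sample,*
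$$K\le\ln2,\qquad K_Q\le(1+tJ)\ln2,\qquad d^2(Q,G)\le t.$$
*For this problem there are two environments that induce the same law of $S$, but whose transfer risks at $\mathcal Q=\mathcal P=\delta_P$ differ by at least $\frac t{20}\sqrt{J/m}$.*

Consider any upper bound that is valid with probability $1-\delta$ in both environments. Its law is the same in both, for every $n$. In the environment with smaller risk, it therefore exceeds the transfer risk by at least $\frac t{20}\sqrt{J/m}$ with probability at least $1-\delta$.

When $\kappa=tJ\ge1$, this excess is $\frac1{20}\sqrt{t\kappa/m}$. Under the same constraints on $K$, $K_Q$ and $d$, Theorems 2(i) and 3 give a persistent term $O(\sqrt{t\kappa/m})$. The discounted term is thus optimal in order. Taking $t=1$ shows that the rates of Theorem 2 cannot hold for all base learners.

## 5 A WORKED COMPARISON

Let $\mathcal H=\{\pm1\}^J$ with the uniform prior $P$, and take $\mathcal Q=\mathcal P=\delta_P$. A task is a uniformly drawn $\theta\in\mathcal H$. An example is a pair $(j,y)$, where $j$ is uniform and $y=\theta_j$ with probability $3/4$. The loss is $\mathbf 1\{h_j\ne y\}$. Fix $J$ and use $\lambda=1$, the value in the experiments of [A].

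By Hoeffding's inequality, the expected Gibbs mass outside $\theta$ is exponentially small in $m$. The transfer risk and the expected training error therefore equal $1/4$ up to exponentially small terms, and $\mathbf EK\to J\ln2$.

Now let $n\to\infty$, with $m$ large. The earlier bounds in Table 1 exceed the transfer risk by $\Omega(\sqrt{J/m})$, even with exact kl inversion. Theorem 2(i) exceeds it by $O(J/m)$, and Theorem 2(ii) by $O((J/m)^{(k+1)/2})$.

## 6 CONCLUSION

For the Gibbs base learner, the square-root task-level complexity can be replaced by a linear term, and by any higher power when the Rényi divergence is used. For other base learners, the square root survives only in proportion to their distance from the Gibbs learner, and that dependence is optimal.

These are improvements in rate. The constants grow rapidly with $\lambda$ and $k$, so the new bounds need not be numerically smaller on a given data set. We do not claim that the rates for the exact Gibbs learner are optimal.

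## REFERENCES

[A] Anonymous. Improved generalization risk bounds for meta-learning with PAC-Bayes-kl analysis. Manuscript.

R. Amit and R. Meir. Meta-learning by adjusting priors based on extended PAC-Bayes theory. *ICML*, 2018.

J. Baxter. A model of inductive bias learning. *JAIR*, 12, 2000.

P. Burman. A comparative study of ordinary cross-validation, v-fold cross-validation and the repeated learning-testing methods. *Biometrika*, 76, 1989.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

V. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

N. Ding, X. Chen, T. Levinboim, S. Goodman, and R. Soricut. Bridging the gap between practice and PAC-Bayes theory in few-shot meta-learning. *NeurIPS*, 2021.

P. Germain, A. Lacasse, F. Laviolette, M. Marchand, and J.-F. Roy. Risk bounds for the majority vote. *JMLR*, 16, 2015.

J. Guan and Z. Lu. Fast-rate PAC-Bayesian generalization bounds for meta-learning. *ICML*, 2022.

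P. Hall and M. Martin. On bootstrap resampling and iteration. *Biometrika*, 75, 1988.

F. Hellström and G. Durisi. Evaluated CMI bounds for meta learning: tightness and expressiveness. *NeurIPS*, 2022.

T. Holenstein. Parallel repetition: simplifications and the no-signaling case. *STOC*, 2007.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *JACM*, 49, 2002.

V. Koltchinskii and M. Zhilova. Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. *Annals of Statistics*, 49, 2021.

A. Maurer. A note on the PAC-Bayesian theorem. arXiv:cs/0411099, 2004.

Z. Mhammedi, P. Grünwald, and B. Guedj. PAC-Bayes un-expected Bernstein inequality. *NeurIPS*, 2019.

A. Pentina and C. Lampert. A PAC-Bayesian bound for lifelong learning. *ICML*, 2014.

C. Riou, P. Alquier, and B.-E. Chérief-Abdellatif. Bayes meets Bernstein at the meta level. arXiv:2302.11709, 2023.

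J. Rothfuss, V. Fortuin, M. Josifoski, and A. Krause. PACOH: Bayes-optimal meta-learning with PAC-guarantees. *ICML*, 2021.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

A. Shamir. How to share a secret. *Communications of the ACM*, 22, 1979.

S. Watanabe. Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *JMLR*, 11, 2010.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

H. Zakerinia, A. Behjati, and C. Lampert. More flexible PAC-Bayesian meta-learning by learning learning algorithms. *ICML*, 2024.

H. Zakerinia and C. Lampert. Fast rate bounds for multi-task and meta-learning with different sample sizes. *NeurIPS*, 2025.

## APPENDIX A: AUXILIARY RESULTS

We repeatedly use the change-of-measure inequality
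$$\nu(f)\le\mathrm{KL}(\nu\|\pi)+\ln\pi(e^f).\tag{3}$$

We first verify the claim about $R$ in Section 3.1. Let $Z_1,Z_2$ be the Gibbs normalizers at $\lambda,2\lambda$. Let $G_2$ be the posterior at $2\lambda$ and $K_2=\mathrm{KL}(G_2\|P)$. By (3),
$$2\ln Z_1\ge-2\lambda m\,\widehat{er}(G_2,S)-2K_2=\ln Z_2-K_2.$$
Hence $R=\ln Z_2-2\ln Z_1\le K_2$.

**Lemma 2** *(a) If $U$ is a centered average of $N$ independent variables, each with range of length at most one, then $\mathbf Ee^{NU^2}\le\sqrt2$.*

*(b) Let $\mu$ be as in Lemma 1, with $m\ge4k$. Let $\varphi:\mathcal Z^k\to[-\frac12,\frac12]$ be fixed, and put $U=\mu(\varphi)$ and $A=m|2U|^{2/k}/87$. Then $\mathbf Ee^A\le e^k$.*

**Proof.** (a) For an independent standard normal $\gamma$, Hoeffding's lemma gives
$$\mathbf Ee^{NU^2}=\mathbf Ee^{\sqrt{2N}\gamma U}\le\mathbf Ee^{\gamma^2/4}=\sqrt2.$$

(b) Let $q\ge2$ and let $\zeta_1,\dots,\zeta_M$ be i.i.d. Symmetrization, Khintchine's inequality and Minkowski's inequality give
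$$\Big\|\mathbf E\zeta_1-\frac1M\sum_i\zeta_i\Big\|_q\le\frac{2\sqrt q}M\Big\|\Big(\sum_i\zeta_i^2\Big)^{1/2}\Big\|_q\le2\sqrt{q/M}\,\|\zeta_1\|_q.$$
Apply this to one block at a time, conditionally on the others. We get $\|2U\|_q\le(4q/M)^{k/2}$.

We have $kM\ge m-2k+1\ge m/2$ and $87\ge32e$. Taking $q=2r/k$ therefore gives $\|A\|_r\le r/(2e)$ for $r\ge k$. For $r\le k$, monotonicity gives $\|A\|_r\le k/(2e)$. Since $r!\ge(r/e)^r$,
$$\mathbf Ee^A\le e^{k/(2e)}+\sum_{r>k}2^{-r}\le e^k.\qquad\blacksquare$$

The next lemma collects known environment-level inequalities. Parts (c) and (d) are versions of the bounds of Catoni (2007) and Mhammedi et al. (2019).

**Lemma 3** *Let $\delta'=\delta/(10\sqrt n)$ and fix $V(D,S,P)$. Each inequality below holds for all $\mathcal Q$, outside an event of the stated probability.*

*(a) If $\mathbf E_{D,S}e^V\le1$ for every $P$, then $\widehat V\le u$. The failure probability is at most $\delta'$.*

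*(b) If $V\in[0,1]$, then $\mathrm{kl}(\widehat V\|\overline V)\le u$. The failure probability is at most $2\sqrt n\,\delta'$.*

*(c) If $V\in[0,a]$, then $\overline V\le2\widehat V+2au$ and $\widehat V\le2\overline V+au$. Each fails with probability at most $\delta'$.*

*(d) If $|V|\le a$, then $|\overline V-\widehat V|\le3(\widehat{V^2}\,u)^{1/2}+2au$. The failure probability is at most $2\sqrt n\,\delta'$.*

**Proof.** For (a), apply Markov's inequality to $\mathbf E_{P\sim\mathcal P}\exp\sum_iV(D_i,S_i,P)$, and then use (3). Part (b) is the PAC-Bayes-kl inequality for the i.i.d. pairs $(D_i,S_i)$; see Maurer (2004), and Germain et al. (2015, Lemma 19) for small $n$.

For the remaining parts, rescale so that $a=1$. Convexity gives $\mathbf Ee^{-V}\le e^{-\mathbf EV/2}$ and $\mathbf Ee^V\le e^{2\mathbf EV}$ when $V\in[0,1]$. Thus (c) follows from (a).

For (d), use $e^{x-x^2}\le1+x$ for $|x|\le1/2$. It shows that (a) applies to $\pm\eta(\mathbf E_{D,S}V-V)-\eta^2V^2$ for $0<\eta\le1/2$. Take a union bound over both signs and over $\eta=2^{-j}$, $1\le j\le\lfloor\sqrt n\rfloor$. For all these $\eta$,
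$$|\overline V-\widehat V|\le\eta\widehat{V^2}+u/\eta.$$
The number $\eta_*=(u/\widehat{V^2})^{1/2}$, possibly infinite, is at least $n^{-1/2}\ge2^{-\lfloor\sqrt n\rfloor}$. Choose the largest grid point $\eta\le\eta_*$. Either $\eta=1/2$ or $\eta>\eta_*/2$, and the claim follows in both cases. $\blacksquare$

## APPENDIX B: PROOFS OF THE THEORETICAL RESULTS

### B.1 Proof of the Bias Bounds

**Proof of Lemma 1.** Let $e_r$ be the expected risk of the Gibbs posterior trained on $m-r$ i.i.d. examples, of which $r$ are used twice. The validation example in $\mathrm{CV}_r$ is independent of the corresponding training sample. Hence $\mathbf E\,\mathrm{CV}_r=e_r$, and
$$B_k=\sum_{r=0}^k(-1)^r\binom kre_r.$$
Expand $\mu=\sum_{I\subseteq[k]}(-1)^{|I|}\mu_I$, where $\mu_I$ has factor $\widehat D_j$ for $j\in I$ and factor $D$ otherwise. The blocks are disjoint. So if $x\sim\mu_I$, then $S'+x$ consists of $m-|I|$ i.i.d. examples, of which $|I|$ are used twice. Therefore $\mathbf E\mu_I(\Phi)=e_{|I|}$, which proves the identity. The expansion has $2^{k-1}$ terms of each sign and $\Phi\in[0,1]$, which proves the inequality. $\blacksquare$

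**Proof of Theorem 1.** We first give a construction common to parts (i) and (ii). Put
$$G'=G(S',P),\qquad X=\ln\frac{dG'}{dP},\qquad L(h)=er(h,D),\qquad L'(h)=\widehat{er}(h,S'),\qquad g=L-L'.$$
The function $X+\lambda NL'$ is constant in $h$.

*Shared rejection sampling.* Given $S'$, draw $h_1,h_2,\dots$ independently from $G'$. Independently of everything else, draw i.i.d. uniform variables $v=(v_1,v_2,\dots)$ on $[0,1]$. Define
$$T=\min\{t:v_t\le e^{-\lambda k}\},\qquad t(x)=\min\Big\{t:v_t\le e^{-\lambda\sum_jl(h_t,x_j)}\Big\}.$$
Then $t(x)\le T$ for all $x$. Given $S'$, the hypothesis $h_{t(x)}$ has law $G(S'+x,P)$. The variable $T$ is geometric with mean $e^{\lambda k}$ and is independent of $(S',h_1,h_2,\dots)$.

Let $w$ and $c$ be the length and midpoint of the smallest interval containing $L(h_1),\dots,L(h_T)$. In particular, $w=0$ if $T=1$. Set
$$\varphi(x)=\frac{L(h_{t(x)})-c}{w}\in[-\tfrac12,\tfrac12],\qquad U=\mu(\varphi),$$
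with $\varphi=0$ if $w=0$. Since $\mu$ has total mass zero, Fubini's theorem gives
$$\mu(\Phi)=\mathbf E[wU\mid S'].\tag{4}$$

*Change of measure.* Write $X_t=X(h_t)$, $g_t=g(h_t)$ and $\Gamma=\sum_{t\le T}|X_t|$. Conditionally on $v$, the law of $(S',h_1,\dots,h_T)$ has density $\exp\sum_{t\le T}X_t$ with respect to $D^N\otimes P^T$. The function $\varphi$ is determined by $v$ and $h_1,\dots,h_T$. Under the product law it is therefore independent of $S'$, so Lemma 2 applies to $U$ under that law. Lemma 2(a) likewise applies to each $g_t$.

For distinct $s,t\le T$ we also have
$$|L(h_s)-L(h_t)|\le|g_s-g_t|+\min\Big\{1,\frac\Gamma{\lambda N}\Big\}.\tag{5}$$

**Part (i).** Take $k=1$ and let $K'=\mathbf E\,\mathrm{KL}(G'\|P)$. By (3) and Lemma 2(a),
$$N\,\mathbf E[U^2\mid v]\le TK'+\ln\sqrt2\le T(K'+1),\qquad N\,\mathbf Eg_t^2\le K'+1.\tag{6}$$
Since $x\ln(1/x)\le1/e$, the negative part of a log density ratio has posterior mean at most $1/e$. Thus $\mathbf E|X_t|\le K'+2/e\le K'+1$.

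By (5), $w\le(2\sum_{t\le T}g_t^2)^{1/2}+\Gamma/(\lambda N)$. Use Cauchy–Schwarz on the first term and $|U|\le1$ on the second:
$$\mathbf E[w|U|\mid v]\le\mathbf 1\{T\ge2\}\,T\Big(\sqrt2+\frac1\lambda\Big)\frac{K'+1}N.$$
Here $\mathbf E[T\mathbf 1\{T\ge2\}]=e^\lambda-e^{-\lambda}$. Also $dG'/dG\le e^\lambda$, so
$$\mathrm{KL}(G'\|P)\le\lambda+G'\Big(\ln\frac{dG}{dP}\Big)\le\lambda+e^\lambda(K+1/e).$$
It follows that
$$K'+1\le e^\lambda(\mathbf EK+2).\tag{7}$$
Combining these estimates with (4) and Lemma 1 proves (i).

**Part (ii).** Let $p=(k+1)/2$, so that $1\le\sqrt k\le p\le k$. Put $A=m|2U|^{2/k}/87$ and
$$\Theta=\max\{A,Ng_1^2,\dots,Ng_T^2\}.$$
Since $\Gamma\ge\sum_{t\le T}X_t$, the change of measure and Lemma 2 give
$$\mathbf E[e^{\Theta-\Gamma}\mid v]\le e^k+\sqrt2\,T\le e^{k+T}.$$
Hence $\xi=(\Theta-\Gamma-T-k)_+$ satisfies $\Pr(\xi>s\mid v)\le e^{-s}$ for $s\ge0$.

Let $\Omega=(\Gamma+T)+(k+\xi)$. This is at least $\max\{\Theta,\Gamma\}$. By (5) and the inequality $\min\{1,x\}\le\sqrt x$,
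$$w\le(2+\lambda^{-1/2})\sqrt{\Omega/N},\qquad |U|\le\tfrac12(87\Omega/m)^{k/2}.$$
Since $N\ge3m/4$ and $\sqrt{4/261}\le1/8$,
$$w|U|\le\mathbf 1\{T\ge2\}\frac{2+\lambda^{-1/2}}{16}\Big(\frac{87\Omega}m\Big)^p.$$

Next, $\Pr(T\ge2)=1-e^{-\lambda k}\le\min\{1,\sqrt{\lambda k}\}$. Therefore
$$\Pr(T\ge2)\,\frac{2+\lambda^{-1/2}}{32}\le\frac{2+\sqrt k}{32}\le1.1^p.$$
Using (4) and $(a+b)^p\le2^{p-1}(a^p+b^p)$, we obtain
$$|\mu(\Phi)|\le\Big(\frac{200}m\Big)^p\,\mathbf E\big[(\Gamma+T)^p+(k+\xi)^p\mid S',T\ge2\big].\tag{8}$$

We bound the two moments separately. A nonnegative variable with tail at most $e^{-s}$ has $L^p$ norm at most $(k!)^{1/k}\le k$. So the second term of (8), which we call $\beta(S')$, satisfies
$$\mathbf E\beta\le(400k/m)^p.$$

For the first term, let $R'=\ln G'(e^X)\ge0$. Since $G'(e^{-X})=1$, Markov's inequality gives
$$G'(|X|>R'+\ln2+s)\le e^{-s}.$$
Moreover $R'\le R+2\lambda k$, because $dG'/dG\le e^{\lambda k}$. Consequently,
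$$\big\|1+|X|\big\|_{L^p(G')}\le R'+3k\le\Lambda:=R+(2\lambda+3)k.$$
The geometric variable satisfies
$$\mathbf ET^k\le\mathbf E[T(T+1)\cdots(T+k-1)]=k!\,e^{\lambda k^2}.$$
Conditionally on $T\ge2$, it has the law of $1+T\le2T$. Its conditional $L^p$ norm is thus at most $2ke^{\lambda k}$. Apply Minkowski's inequality to $\Gamma+T=\sum_{t\le T}(1+|X_t|)$, given $S'$ and $T$. The first term of (8) is then at most $(400ke^{\lambda k}\Lambda/m)^p$.

Together with $|\mu(\Phi)|\le2^{k-1}$, this gives
$$|\mu(\Phi)|\le\rho_k+\min\{2^{k-1},\beta\}.$$
The last summand has mean at most $\min\{2^{k-1},(400k/m)^p\}$, which is at most $\rho_k$ on every sample. Taking expectations proves (ii).

**Part (iii).** Let $V=\frac1m\sum_j\mathrm{Var}_G(l(\cdot,z_j))$. For $r\le k$, each posterior used in $\mathrm{CV}_r$ has density at most $e^{2\lambda k}$ with respect to $G$. Cauchy–Schwarz gives
$$|\mathrm{CV}_r-\widehat{er}(G,S)|\le e^{\lambda k}\sqrt V.$$
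The coefficients of $Y_k-Y_1$ sum to zero, and their absolute values sum to at most $2^k$. Hence $(Y_k-Y_1)^2\le4^ke^{2\lambda k}V$.

To bound $\mathbf EV$, return to the notation of part (i), with $N=m-1$, and put $f=l(\cdot,z_m)$. Then
$$G'(f)-G(f)=\frac{\mathrm{Cov}_G(f,e^{\lambda f})}{G(e^{\lambda f})}\ge\lambda e^{-\lambda}\mathrm{Var}_G(f).$$
Independence gives $\mathbf EG'(f)=\mathbf EG'(L)$, and exchangeability gives $\mathbf EG(f)=\mathbf EG(L')$. Using (6) and $|dG/dG'-1|\le e^\lambda$, we get
$$\lambda e^{-\lambda}\mathbf EV\le\mathbf EG'(g)+\frac{\mathbf E(G-G')(X)}{\lambda N}\le\sqrt{\frac{K'+1}N}+\frac{e^\lambda(K'+1)}{\lambda N}.$$
Since $(K'+1)/N\le\lambda+1$, inequality (7) completes the proof. $\blacksquare$

### B.2 Proof of the Meta-Learning Bounds

**Proof of Theorem 2.** Apply Lemma 3 as follows:

- part (b) to $Y_1$;
- the first inequality of (c) to $K\in[0,\lambda m]$ and to $\rho_k\in[0,2^{k-1}]$;
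- the second inequality of (c) to $(Y_k-Y_1)^2\in[0,4^k]$;
- part (d) to $Y_k-Y_1$, whose absolute value is at most $2^{k-1}$.

The total failure probability is at most $(4\sqrt n+3)\delta'\le0.7\delta$. We work on the complementary event.

For (i), take $y=\overline Y_1$. Average Theorem 1(i) over $D\sim\tau$ and $P\sim\mathcal Q$:
$$|er_G(\mathcal Q)-y|\le C_\lambda\frac{\overline K+2}{m-1}\le2C_\lambda\frac{\widehat K+1+\lambda mu}{m-1}.$$
Now use $m/(m-1)\le2$. The explicit form follows from Pinsker's inequality.

For (ii), averaging Theorem 1(ii) gives
$$|er_G(\mathcal Q)-\overline Y_k|\le2\overline\rho_k\le4\widehat\rho_k+2^{k+1}u.$$
Writing $Y_k=Y_1+(Y_k-Y_1)$ gives
$$|\overline Y_k-\widehat Y_k|\le\sqrt{u/2}+3\widehat\sigma_k\sqrt u+2^ku.$$
Adding the two inequalities proves the bound. Finally, Theorem 1(iii) and Jensen's inequality give
$$\widehat\sigma_k^2\le2C\sqrt{\frac{2\widehat K+1}m+2\lambda u}+4^ku.$$
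This proves the estimate on $\widehat\sigma_k$ when $u\le1$. When $u>1$, it follows from $\widehat\sigma_k\le2^{k-1}$. $\blacksquare$

**Proof of Theorem 3.** On one task, write $Q=Q(S,P)$, $d=d(Q,G)$ and $g(h)=er(h,D)-\widehat{er}(h,S)$.

Let $W=er(Q,D)-er(G,D)$. By (1), $|W|\le d\le1$. Lemma 3(d) gives
$$|\overline W-\widehat W|\le3\widehat d\sqrt u+2u.\tag{9}$$

Let $V=\ln P(e^{mg^2})-\ln\sqrt2$. Lemma 2(a) gives $\mathbf E_{D,S}e^V\le1$, so $\widehat V\le u$ by Lemma 3(a). By Cauchy–Schwarz and (3),
$$|(Q-G)(g)|^2\le2d^2\,(Q+G)(g^2)\le\frac{2d^2}m\,(K_Q+K+2V+\ln2).$$
Take square roots and average over the training tasks and $P\sim\mathcal Q$. A second application of Cauchy–Schwarz gives
$$\big|\widehat W-[\widehat{er}(\mathcal Q)-\widehat{er}_G(\mathcal Q)]\big|\le\widehat d\sqrt{\frac{2(\widehat K_Q+\widehat K+1+2u)}m}.$$
Add (9), noting that $\overline W=er(\mathcal Q)-er_G(\mathcal Q)$. The two new events fail with total probability at most $(2\sqrt n+1)\delta'\le0.3\delta$. Together with the events of Theorem 2, the failure probability is at most $\delta$. $\blacksquare$

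### B.3 Proof of the Lower Bound

**Proof of Theorem 4.** Each task will hide a table of hypotheses, of which a sample reveals at most one entry.

*Hypotheses and letters.* Let $\mathcal H=\{\pm1\}^J\cup\{h_0\}$. The prior gives mass $1/2$ to $h_0$ and spreads the rest uniformly. Every example contains a *letter* $a=(j,y)\in[J]\times\{\pm1\}$. The loss of $h_0$ is zero, and the loss of any other $h$ is $\mathbf 1\{h_j\ne y\}$. The Gibbs normalizer is at least $1/2$, so $K\le\ln2$.

Put $\varepsilon=\sqrt{J/(6m)}$. A task has a uniformly drawn parameter $\theta\in\{\pm1\}^J$. Its letters have $j$ uniform and $y=\theta_j$ with probability $(1+\varepsilon)/2$. The risk of $h\ne h_0$ is
$$\frac12-\frac\varepsilon{2J}\sum_j\theta_jh_j.\tag{10}$$

*The two environments.* Let $\mathcal C$ be the set of letter-count vectors $c=(c_a)$ with total $m$. Each task also has a table $(s_c)_{c\in\mathcal C}$ with entries in $\{\pm1\}^J$.

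- In $\tau_1$, set $s_c=\theta$ for every $c$.
- In $\tau_2$, draw the table independently of $\theta$. Each $s_c$ has the conditional law of the task parameter given that $m$ letters have counts $c$.

*Hiding the table.* Take a finite field $\mathbb F$ with $|\mathbb F|>\max\{2^J,m^2\}$, and identify $\{\pm1\}^J$ with a subset of it. Independently for each $c$, draw polynomials $f_{c,a}$ of degree less than $c_a$, one for each $a$ with $c_a\ge1$. They are drawn uniformly subject to
$$\sum_af_{c,a}(0)=s_c.$$
These polynomials are part of the task. An example consists of a letter $a$, an independent uniform position $x\in\mathbb F\setminus\{0\}$, and the values $f_{c,a}(x)$ for all $c$ with $c_a\ge1$.

*The sample laws agree.* Condition on the $m$ letters and positions, and let $c^*$ be the count vector. For $c\ne c^*$, some letter has $c_a^*<c_a$. The sample then shows at most $c_a-1$ values of $f_{c,a}$, all at nonzero points. For an unconstrained uniform polynomial, these values are independent of $f_{c,a}(0)$.

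For unconstrained polynomials, the sum $\sum_af_{c,a}(0)$ is therefore uniform and independent of all observed values with index $c$. Conditioning this sum to equal $s_c$ does not change their law. So, given the letters, the sample law depends on the table only through $s_{c^*}$.

The counts are sufficient for $\theta$. Hence the letters and $s_{c^*}$ have the same joint law in both environments, and so does $S$.

*The base learner.* If the positions are distinct, interpolation recovers every $f_{c^*,a}$ and hence $s_{c^*}$. Let $h(S)=s_{c^*}$ in that case. On samples with repeated positions or an invalid decoded value, let $h(S)=h_0$. Define
$$Q(S,P)=(1-t)G(S,P)+t\,\delta_{h(S)}.$$
Then $d^2(Q,G)\le\mathrm{TV}(Q,G)\le t$. Convexity of KL gives $K_Q\le(1+tJ)\ln2$.

*The risks differ.* In $\tau_1$ we have $\mathbf E[\theta_js_{c^*,j}]=1$. In $\tau_2$, the variables $\theta$ and $s_{c^*}$ are i.i.d. given the letters. Let $\nu_\pm$ be the law of the letters given $\theta_j=\pm1$. By (1) and joint convexity of KL,
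$$\mathbf E[\theta_js_{c^*,j}]=\mathbf E\big[\mathbf E(\theta_j\mid\text{letters})^2\big]=d^2(\nu_+,\nu_-)\le\frac{m\varepsilon}J\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3m\varepsilon^2}J=\frac12.$$

The positions are distinct with probability at least $1/2$, independently of the task and the letters. The Gibbs component has the same risk in both environments, since that risk depends only on $\theta$ and the letters. By (10), the transfer risk in $\tau_2$ exceeds that in $\tau_1$ by at least
$$t\cdot\frac12\cdot\frac\varepsilon2\cdot\frac12=\frac t{8\sqrt6}\sqrt{\frac Jm}\ge\frac t{20}\sqrt{\frac Jm}.\qquad\blacksquare$$
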